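# A Fault-tolerant Parallel Algorithm for Generalized Multiple-set Split Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational inequality defined by a contraction over the solution set of a generalized multiple-set split feasibility problem in Hilbert spaces. Up to $q$ constraints may return arbitrary false data, and only the bound $q$ is known. The other constraints, finite or infinite in number, are assumed to be consistent and to have uniformly bounded operators. We give a self-adaptive algorithm that converges strongly to the exact solution, provided that deleting any $q$ correct constraints leaves this solution unchanged. This condition is empty for $q=0$ and cannot be weakened. With or without it, after $T$ rounds all but $q$ residuals are $O(T^{-1/(q+2)})$, with a constant independent of the number of constraints. A round evaluates all residuals and one adjoint. For deterministic methods using such rounds, the exponent is optimal among bounds independent of the number of constraints.

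*2020 Mathematics Subject Classification.* 47J25, 47H09, 65K15, 90C25, 90C60.

*Key words and phrases.* split feasibility problems, viscosity method, corrupted constraints, Byzantine faults, oracle complexity.

## 1. Introduction

Let $\mathcal H,\mathcal H_2^1,\dots,\mathcal H_2^N$ be real Hilbert spaces, let $\mathcal A_j\colon\mathcal H\to\mathcal H_2^j$ be bounded linear operators, and let $\mathcal C_i\subset\mathcal H$ and $\mathcal Q_j^k\subset\mathcal H_2^j$ be nonempty closed convex sets. The generalized multiple-set split feasibility problem reads

$$\text{(GSFP)}\qquad \text{find } x\in\Omega:=\Big(\bigcap_{i=1}^M\mathcal C_i\Big)\cap\Big(\bigcap_{j=1}^N\mathcal A_j^{-1}\Big(\bigcap_{k=1}^L\mathcal Q_j^k\Big)\Big).$$

We write its $M+NL$ constraints as $\mathcal B_px\in\mathcal K_p$, $p\in I$, where $(\mathcal B_p,\mathcal K_p)$ is either $(\mathrm{Id},\mathcal C_i)$ or $(\mathcal A_j,\mathcal Q_j^k)$. With $P_{\mathcal K}$ denoting the metric projection, put

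$$d_p(x)=\operatorname{dist}(\mathcal B_px,\mathcal K_p),\qquad g_p(x)=\mathcal B_p^*(\mathcal B_px-P_{\mathcal K_p}\mathcal B_px).$$

For $J\subset I$, let $\Omega(J)=\{x\in\mathcal H\mid d_p(x)=0\text{ for all }p\in J\}$. Given a contraction $\mathcal F\colon\mathcal H\to\mathcal H$, the variational inequality over $\Omega(J)$ is

$$\text{(VIP)}\qquad \text{find } x^*\in\Omega(J)\text{ such that }\langle x^*-\mathcal Fx^*,y-x^*\rangle\ge0\quad\forall\,y\in\Omega(J).$$

**Special cases.** (a) The case $N=1$ of (GSFP) is the multiple-set problem of Censor et al. [4]. (b) The case $M=L=1$ is the problem with multiple output sets of Reich et al. [14]. (c) The case $M=N=L=1$ goes back to Censor and Elfving [3]. For variational inequalities over the sets in (a), see also Cegielski et al. [2].

In 2022, Thuy and Nghia [16] combined the viscosity method [12] with the selection of a most violated constraint:

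$$
\begin{cases}
p_n\in\arg\max_{p\in I}d_p(x^n),\\[2pt]
u^n=x^n-\rho_n\dfrac{d_{p_n}(x^n)^2}{\|g_{p_n}(x^n)\|^2+a_n}\,g_{p_n}(x^n),\\[6pt]
x^{n+1}=\alpha_n\mathcal Fx^n+(1-\alpha_n)u^n.
\end{cases}\tag{1.1}
$$

Here $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, while $\{\rho_n\}$ and $\{a_n\}$ lie in compact subsets of $(0,1)$ and $(0,\infty)$, respectively. Their Theorem 3.5 states that (1.1) converges strongly to the solution of (VIP) over $\Omega$ whenever $\Omega\ne\emptyset$.

This theorem needs every constraint to be correct. In $\mathcal H=\mathbb R$, take any number of copies of the constraint $x=0$ and one erroneous constraint $x=1$. The largest residual is always at least $1/2$, so $|u^n-x^n|$ is bounded away from zero and (1.1) does not converge. Minimizing the sum of the squared residuals, a standard treatment of inconsistency [5], does not return $0$ either.

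Exact recovery from corrupted data has been studied in finite dimensions. For linear systems, Haddock et al. [7] and Steinerberger [15] proved convergence of quantile-based Kaczmarz methods under probabilistic or spectral assumptions on the matrix. Zhu et al. [17] treated convex sets with a one-point intersection, under a condition that links redundancy and regularity.

The closest result on identifiability is due to Gupta and Vaidya [6]. They showed that a redundancy condition characterizes exact fault-tolerant minimization in $\mathbb R^d$. Their general method receives entire cost functions and searches through subfamilies of them. Such a search grows with the number of agents and presupposes exact solutions of the subproblems.

Our aim is to obtain the conclusion of [16, Theorem 3.5] when up to $q$ unidentified constraints return arbitrary data, using only the kind of information that (1.1) uses. We assume that the correct constraints are consistent and have uniformly bounded operators, and we allow $I$ to be infinite. We prove the following.

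1. Our algorithm converges strongly to the solution of (VIP) over the correct constraints if deleting any $q$ of them leaves that solution unchanged (Theorem 3.6). No regularity, uniqueness of the feasible point or knowledge of operator norms is needed. For (GSFP) with $q=0$, the hypotheses on the problem are exactly those of [16].
2. Even without this redundancy, all but $q$ residuals are $O(T^{-1/(q+2)})$ after $T$ rounds, uniformly in the number of constraints (Theorem 3.6).
3. The redundancy condition cannot be weakened (Proposition 5.1). No deterministic method using the same rounds has a better exponent uniformly in the number of constraints (Theorem 5.2).

To our knowledge, these results are new for $q\ge1$. For $q=0$, the order $T^{-1/2}$ is the familiar one for most-violated-constraint methods.

Several ingredients are borrowed. The step size is that of López et al. [10]. The redundancy condition and the indistinguishability argument for its necessity are modelled on [6]. Branching on constraints to be discarded appears in Matoušek [11], and limiting the influence of single examples is used in noise-tolerant perceptrons [8]. The lower bound uses a resisting oracle in the sense of Nemirovsky and Yudin [13]. The main new point is that, after a run of $n$ steps, it suffices to branch on $O(q\sqrt n)$ constraints. The faults that escape this shortlist have an asymptotically vanishing effect.

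Section 2 contains three lemmas, and Section 3 the algorithm and its analysis. Section 4 gives corollaries, Section 5 proves sharpness, and Section 6 treats an optimal control problem.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. For a nonempty closed convex set $\mathcal K$,

$$\langle x-P_{\mathcal K}x,\,y-P_{\mathcal K}x\rangle\le0\qquad\forall\,y\in\mathcal K.\tag{2.1}$$

Each $d_p$ is convex and continuous, hence weakly lower semicontinuous; see [1]. If $\mathcal F$ has contraction coefficient $\tau\in[0,1)$, then

$$\langle(y-\mathcal Fy)-(y'-\mathcal Fy'),\,y-y'\rangle\ge(1-\tau)\|y-y'\|^2.\tag{2.2}$$

When $\Omega(J)\neq\emptyset$, (VIP) has a unique solution, namely the fixed point of $P_{\Omega(J)}\mathcal F$; see [9]. A supremum of residuals over the empty set is $0$.

**Lemma 2.1.** *Suppose that $d_p(z)=0$. For $x\in\mathcal H$, let $r=d_p(x)^2g_p(x)/\|g_p(x)\|^2$, with $r=0$ if $g_p(x)=0$. Then*

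$$\|x-r-z\|^2\le\|x-z\|^2-\|r\|^2,\qquad d_p(x)\le\|\mathcal B_p\|\,\|r\|.$$

*Proof.* By (2.1), $\langle g_p(x),x-z\rangle\ge d_p(x)^2$. If $g_p(x)=0$, then $d_p(x)=0$ and both claims hold. Otherwise $\|r\|=d_p(x)^2/\|g_p(x)\|$ and $\langle r,x-z\rangle\ge\|r\|^2$, which gives the first claim. The second follows from $\|g_p(x)\|\le\|\mathcal B_p\|d_p(x)$. □

**Lemma 2.2.** *Let $z^n\rightharpoonup z$, $|E_n|\le q$ and $\sup_{p\in J\setminus E_n}d_p(z^n)\to0$. Then $z\in\Omega(J\setminus E)$ for some $E$ with $|E|\le q$.*

*Proof.* Let $E$ consist of the indices that lie in $E_n$ for all large $n$. Then $|E|\le q$. If $p\in J\setminus E$, then $d_p(z^n)\to0$ along a subsequence, so $d_p(z)=0$. □

**Lemma 2.3.** *Let $x^*$ solve (VIP) over $\Omega(J)$. For any $\eta>0$ and $\varrho\ge0$ there is a constant $C\geq 0$ such that*

$$\langle\mathcal Fx^*-x^*,y-x^*\rangle\le\eta+C\sup_{p\in J}d_p(y)\qquad\text{whenever }\|y-x^*\|\le\varrho.$$

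*Proof.* Otherwise, for each $n$ there is a point $y^n$ in this ball that violates the inequality with $C=n$. The left-hand side is bounded, so $\sup_{p\in J}d_p(y^n)\to0$. A weak cluster point $y$ then lies in $\Omega(J)$ and satisfies $\langle\mathcal Fx^*-x^*,y-x^*\rangle\ge\eta$. This contradicts (VIP). □

## 3. Algorithm and convergence

From now on, $q\ge0$ is a known integer and $I$ is any index set with more than $q$ elements. Each $p\in I$ is handled by a processor. In one **round**, a method

- chooses a point $x\in\mathcal H$;
- receives a number $\tilde d_p\in[0,\infty)$ from every processor;
- chooses one processor $p$ and receives a vector $\tilde g_p\in\mathcal H$ from it.

Thus an iteration of (1.1) is one round. The mapping $\mathcal F$ is evaluated exactly.

**Assumption 3.1.**

(A1) *There is an unknown set $S\subset I$ with $|I\setminus S|\le q$ such that every $p\in S$ always reports $\tilde d_p=d_p(x)$ and $\tilde g_p=g_p(x)$.*

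(A2) *For $p\in S$, $\mathcal K_p$ is a nonempty closed convex subset of a real Hilbert space, $\mathcal B_p$ is a linear operator from $\mathcal H$ to that space, and $\beta:=\sup_{p\in S}\|\mathcal B_p\|<\infty$.*

(A3) *$\mathcal F$ is a contraction with coefficient $\tau\in[0,1)$.*

(A4) *$\Omega(S)\ne\emptyset$.*

We call the indices in $S$ *sound* and the others *faulty*. Faulty reports are unrestricted. They may depend on the whole history and need not come from any convex set. We denote by $x^*$ the solution of (VIP) over $\Omega(S)$. The redundancy condition is

$$\text{(R)}\qquad x^*\text{ solves (VIP) over }\Omega(S\setminus E)\text{ for every }E\subset I\text{ with }|E|\le q.$$

It holds, for instance, if $\Omega(S\setminus E)=\Omega(S)$ for all such $E$.

**Algorithm 3.2.**

**Step 0.** Choose $x^0\in\mathcal H$, put $\alpha_i=1/(i+2)$, and start stage $t:=1$.

**Step 1 (runs).** Put $n=4^t$. For $E\subset I$ with $|E|\le q$, *the run of $E$* starts at $x^0$ and performs the following round for $i=0,\dots,n-1$. Query $x^i$, put $\Xi_i=\sup_{p\notin E}\tilde d_p$, and choose $p_i\notin E$ with $\tilde d_{p_i}\ge\Xi_i/2$. Then compute

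$$u^i=x^i-\frac{\tilde d_{p_i}^{\,2}}{\|\tilde g_{p_i}\|^2}\,\tilde g_{p_i},\qquad x^{i+1}=\alpha_i\mathcal Fx^i+(1-\alpha_i)u^i,$$

with $u^i=x^i$ if $\tilde g_{p_i}=0$. At the end, choose $i\in[n/2,n)$ with the smallest $\Xi_i$, and record $y_E=x^i$ and $\xi_E=\Xi_i$.

**Step 2 (shortlists).** For a run, put $s_i=\|u^i-x^i\|$ and $\Lambda=\sum_{i<n}s_i$. If $|E|<q$, let $\mathcal L(E)$ be the set of all $p$ such that

$$\sum_{i:\,p_i=p}s_i>\frac{\Lambda}{8q\sqrt n}\qquad\text{or}\qquad|\{i\mid p_i=p\}|>\frac{\sqrt n}{8q}.$$

**Step 3 (branching).** Perform the run of $\emptyset$. After the run of a set $E$ with $|E|<q$, perform the run of $E\cup\{p\}$ for each $p\in\mathcal L(E)$, unless it has already been performed in this stage. Let $\mathcal E$ be the family of all sets that were run.

**Step 4 (selection).** Put

$$\phi(y,y')=\frac{\langle y-\mathcal Fy,\,y-y'\rangle}{1+\|y-y'\|},\qquad
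\sigma(E)=2\sqrt n\,\xi_E+\max_{E'\in\mathcal E}\big\{\phi(y_E,y_{E'})-\sqrt n\,\xi_{E'}\big\}.$$

Choose $E_t\in\mathcal E$ minimizing $\sigma$. Output $y^t=y_{E_t}$ and $\xi^t=\xi_{E_t}$.

**Step 5.** Increase $t$ by one and return to Step 1.

**Remark 3.3.** A run is (1.1) with $\rho_i=1$, $a_i=0$ and $\alpha_i=1/(i+2)$, with approximate maximization and with the constraints in $E$ ignored. Each $\Xi_i$ is finite, since $d_p(x)\le\beta\|x-x^*\|$ for sound $p$ and there are finitely many faulty indices. Neither $\beta$ nor $\tau$ is used. Step 4 stores one point per run and compares these points in pairs. This arithmetic needs no rounds and is not included in our round counts.

Call step $i$ of a run sound or faulty according as $p_i$ is sound or faulty. Let $D$ be the sum of $s_i$ over the faulty steps. We call the run of $E$ **clean** if

$$E\cap S=\emptyset,\qquad D\le\frac{\Lambda}{8\sqrt n},\qquad\text{and at most }\frac{\sqrt n}{8}\text{ steps are faulty}.\tag{3.1}$$

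**Lemma 3.4.** *Under Assumption 3.1, every stage contains a clean run. Stages $1,\dots,t$ together use at most $(16(q+1)2^t)^{q+2}$ rounds.*

*Proof.* Start from $E=\emptyset$. As long as $|E|<q$ and $\mathcal L(E)$ contains a faulty index, add that index to $E$. This ends at some $E\in\mathcal E$ with $E\cap S=\emptyset$. If $|E|=q$, its run has no faulty step. Otherwise no faulty index satisfies either inequality in Step 2. Summing over the at most $q$ faulty indices gives (3.1).

Each inequality in Step 2 holds for at most $8q\sqrt n$ indices. Hence stage $j$ has at most

$$\sum_{l=0}^q(16q2^j)^l\le(16(q+1)2^j)^q$$

runs, each of $4^j$ rounds. Summation over $j\le t$ gives the bound. □

Put

$$R=\max\Big\{\|x^0-x^*\|,\ \frac{\|\mathcal Fx^*-x^*\|}{1-\tau}\Big\}.$$

The next proposition does not use (R).

**Proposition 3.5.** *Let Assumption 3.1 hold. In each stage choose a clean run, and denote its recorded point and residual by $\bar y_n$ and $\bar\xi_n$, where $n=4^t$. Then:*

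(i) *$\|\bar y_n-x^*\|\le2R$, $\|\mathcal F\bar y_n-x^*\|\le2R$ and $\sqrt n\,\bar\xi_n\le26\beta R$.*

(ii) *$\bar y_n\to x^*$ and $\sqrt n\,\bar\xi_n\to0$.*

*Proof.* After a translation we may assume that $x^*=0$. Put $v=\mathcal F0$, so that $\|v\|\le(1-\tau)R$. At a sound step, Lemma 2.1 and $E\cap S=\emptyset$ give

$$\|u^i\|^2\le\|x^i\|^2-s_i^2,\qquad \sup_{p\in S}d_p(x^i)\le\Xi_i\le2\beta s_i.\tag{3.2}$$

At a faulty step we have $\|u^i\|\le\|x^i\|+s_i$, and hence

$$\|x^{i+1}\|\le\|x^i\|+s_i+\alpha_i\|v\|.\tag{3.3}$$

(i) Let $D_i$ be the total length of the faulty steps before step $i$. Since $\|\mathcal Fx\|\le(1-\tau)R+\tau\|x\|$, induction gives

$$\|x^i\|\le R+D_i,\qquad\|\mathcal Fx^i\|\le R+D_i,\qquad\|u^i\|\le R+D_{i+1}.$$

All these norms are therefore at most $W:=R+D$. By convexity, $\|x^{i+1}\|^2\le\|u^i\|^2+\alpha_iW^2$. At a faulty step $s_i\le W$, so

$$\|u^i\|^2\le\|x^i\|^2+2Ws_i+s_i^2\le\|x^i\|^2-s_i^2+4Ws_i.$$

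Together with (3.2), this shows that every step satisfies

$$s_i^2\le\|x^i\|^2-\|x^{i+1}\|^2+\alpha_iW^2+4W(D_{i+1}-D_i).$$

Multiply by $\sqrt{i+1}$ and sum over $i<n$. By summation by parts, the differences of squared norms contribute at most $W^2\sqrt n$. Since $\sum_{i<j}(i+1)^{-1/2}\le2\sqrt j$, the terms with $\alpha_i$ contribute at most $2W^2\sqrt n$. The last terms contribute at most $4WD\sqrt n$. Hence

$$\sum_{i<n}\sqrt{i+1}\,s_i^2\le7W^2\sqrt n.\tag{3.4}$$

The Cauchy–Schwarz inequality now yields

$$\sum_{i<j}s_i\le4W(jn)^{1/4},\qquad j\le n.\tag{3.5}$$

In particular $\Lambda\le4W\sqrt n$, and (3.1) gives $D\le W/2$. Thus $D\le R$ and $W\le2R$, which proves the first two bounds.

At least $n/4$ of the steps $i\in[n/2,n)$ are sound. Applying (3.2) to the shortest of them, we get

$$\sqrt n\,\bar\xi_n\le4\beta\Big(\sum_{n/2\le i<n}s_i^2\Big)^{1/2}.\tag{3.6}$$

By (3.4), the sum is at most $7\sqrt2\,W^2\le40R^2$. This proves the third bound.

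(ii) Fix $\eta>0$ and put $c=1-\tau^2$. We have $\|x^{i+1}-x^i\|\le s_i+4R\alpha_i$. By Lemma 2.3 and (3.2), there is a constant $C$, independent of $i$ and $n$, such that every sound step satisfies

$$\langle v,x^{i+1}\rangle\le\eta+C(s_i+\alpha_i).$$

Since $x^{i+1}-\alpha_iv=\alpha_i(\mathcal Fx^i-\mathcal F0)+(1-\alpha_i)u^i$, such a step also satisfies

$$
\begin{aligned}
\|x^{i+1}\|^2&\le\|x^{i+1}-\alpha_iv\|^2+2\alpha_i\langle v,x^{i+1}\rangle\\
&\le(1-c\alpha_i)\|x^i\|^2-(1-\alpha_i)s_i^2+2\eta\alpha_i+2C\alpha_is_i+2C\alpha_i^2.
\end{aligned}
$$

Now use $2C\alpha_is_i\le s_i^2/4+4C^2\alpha_i^2$. There is an $i_0$, depending on $\eta$ but not on $n$, such that

$$\|x^{i+1}\|^2\le(1-c\alpha_i)\|x^i\|^2-\tfrac12s_i^2+3\eta\alpha_i\qquad\text{for sound steps }i\ge i_0.\tag{3.7}$$

Below, $o(1)$ refers to $n\to\infty$ with the other parameters fixed. Recall that $D$ depends on $n$ and that $D\le R$. For each fixed $\theta\in(0,1)$, (3.1) gives

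$$\sum_{\substack{i\ge\theta n\\ i\text{ faulty}}}\alpha_i\le\frac1{8\theta\sqrt n},\qquad
\sum_{\substack{i\ge\theta n\\ i\text{ faulty}}}(s_i+\alpha_i\|v\|)\le D+o(1).\tag{3.8}$$

*Claim 1: For each $\theta\in(0,1)$, $\ \max_{\theta n\le i\le n}\|x^i\|\le D+o(1)$.*

Put $\omega=2\sqrt{\eta/c}$. By (3.7), at a sound step $i\ge i_0$:

- if $\|x^i\|>\omega$, then $\|x^{i+1}\|^2\le\|x^i\|^2-\eta\alpha_i$;
- if $\|x^i\|\le\omega$, then $\|x^{i+1}\|\le\omega$.

By (3.3), a faulty step increases the squared norm by at most $4R(s_i+\alpha_i\|v\|)$.

Choose $\theta'\in(0,\theta)$ with $\eta\log(\theta/\theta')>8R^2$. Suppose that $\|x^i\|>\omega$ for all $i\in[\theta'n,\theta n)$. Summing over this range and using (3.8) with $\theta'$, we obtain

$$\eta\log(\theta/\theta')\le4R^2+4RD+o(1)\le8R^2+o(1),$$

which is false for large $n$. So, for large $n$, some $i$ in this range has $\|x^i\|\le\omega$.

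From that index on, $\max\{\|x^i\|,\omega\}$ does not increase at sound steps, and it increases by at most $s_i+\alpha_i\|v\|$ at faulty steps. Hence $\max_{\theta n\le i\le n}\|x^i\|\le\omega+D+o(1)$. Since $\eta$ was arbitrary, Claim 1 follows.

*Claim 2: For each $\theta\in(0,1)$, $\ \sum_{\theta n\le i<n}s_i^2\le7D^2+o(1)$.*

By Claim 1, the squared norm at the start of this range is at most $D^2+o(1)$. By Claim 1, (3.3) and (3.8), the faulty steps in the range increase it by at most $2D^2+o(1)$ in total. Summing (3.7) therefore gives

$$\frac12\sum_{\substack{\theta n\le i<n\\ i\text{ sound}}}s_i^2\le3D^2+3\eta\log(1/\theta)+o(1).$$

The sum of $s_i^2$ over the faulty steps is at most $D^2$. Since $\eta$ was arbitrary, Claim 2 follows.

Now split $\Lambda$ at $\theta n$. Apply (3.5) to the first part, and Claim 2 with the Cauchy–Schwarz inequality to the second. By (3.1),

$$8D\le\frac{\Lambda}{\sqrt n}\le8R\theta^{1/4}+\sqrt7\,D+o(1).$$

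As $\theta$ is arbitrary and $\sqrt7<8$, we conclude that $D\to0$. Claims 1 and 2 with $\theta=1/2$, together with (3.6), prove (ii). □

The algorithm does not know which runs are clean. Our main theorem shows that Step 4 nevertheless makes a good choice.

**Theorem 3.6.** *Let Assumption 3.1 hold. Whatever the faulty processors report, Algorithm 3.2 has the following properties.*

(i) *The sequence $\{y^t\}$ is bounded, $|E_t|\le q$, and*

$$\sup_{p\in S\setminus E_t}d_p(y^t)\le\xi^t\le4(13\beta+1)R\,2^{-t}.$$

(ii) *If $t\ge1$ is the last stage completed within $T$ rounds, then*

$$\xi^t\le128(q+1)(13\beta+1)R\;T^{-1/(q+2)}.$$

(iii) *If (R) holds, then $y^t$ converges strongly to $x^*$ and $2^t\xi^t\to0$. In particular, the residual in (ii) is $o(T^{-1/(q+2)})$.*

*Proof.* Let $\bar E$ be the set of the clean run chosen in Proposition 3.5. The first inequality in (i) holds because sound processors report their true residuals.

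Taking $E'=E$ in the definition of $\sigma$ gives $\sigma(E)\ge\sqrt n\,\xi_E$. Also, $\phi(\bar y_n,y')\le\|\bar y_n-\mathcal F\bar y_n\|\le4R$ for every $y'$. Therefore

$$\sqrt n\,\xi^t\le\sigma(E_t)\le\sigma(\bar E)\le52\beta R+4R.\tag{3.9}$$

Next take $E'=\bar E$ in $\sigma(E_t)$ and $E'=E_t$ in $\sigma(\bar E)$. By (2.2),

$$(1-\tau)\frac{\|y^t-\bar y_n\|^2}{1+\|y^t-\bar y_n\|}\le\phi(y^t,\bar y_n)+\phi(\bar y_n,y^t)\le\sigma(E_t)+\sigma(\bar E)\le2\sigma(\bar E).\tag{3.10}$$

Since $\{\bar y_n\}$ is bounded, (3.9) and (3.10) prove (i).

In (ii), stage $t+1$ is not complete, so Lemma 3.4 gives $T<(32(q+1)2^t)^{q+2}$. Combining this with (i) proves (ii).

For (iii), it suffices by (3.9), (3.10) and Proposition 3.5(ii) to show that $\sigma(\bar E)\to0$. Suppose not. Since $\sqrt n\,\bar\xi_n\to0$, there are $\eta>0$, a subsequence of stages, and sets $E'_n\in\mathcal E$ whose records $y'_n,\xi'_n$ satisfy

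$$\phi(\bar y_n,y'_n)-\sqrt n\,\xi'_n\ge\eta.$$

Then $\sqrt n\,\xi'_n\le4R$, so $\xi'_n\to0$. Define

$$z_n=\bar y_n+\frac{y'_n-\bar y_n}{1+\|y'_n-\bar y_n\|}.$$

These points are bounded, and each is a convex combination of $\bar y_n$ and $y'_n$. As $\bar E\cap S=\emptyset$, convexity of $d_p$ gives

$$\sup_{p\in S\setminus E'_n}d_p(z_n)\le\max\{\bar\xi_n,\xi'_n\}\to0.$$

Pass to a subsequence with $z_n\rightharpoonup z$. By Lemma 2.2, $z\in\Omega(S\setminus E)$ for some $E$ with $|E|\le q$. Since $\bar y_n\to x^*$ strongly,

$$\eta\le\phi(\bar y_n,y'_n)=\langle\bar y_n-\mathcal F\bar y_n,\bar y_n-z_n\rangle\longrightarrow\langle x^*-\mathcal Fx^*,x^*-z\rangle.$$

The limit is nonpositive by (R), a contradiction. □

## 4. Corollaries

For (GSFP) and its special cases (a)–(c), condition (A2) is automatic.

**Corollary 4.1.** *Consider (GSFP) with $m=M+NL>q$ constraints, and assume (A1), (A3), (A4) and (R). Then $y^t\to x^*$. For this fixed problem, the last residual $\xi^t$ output within $T$ rounds is $o(T^{-1/2})$.*

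*Proof.* A stage has at most $\sum_{j\le q}\binom mj$ runs, so $T=O(4^t)$. Apply Theorem 3.6(iii). □

For $q=0$, these hypotheses say only that $\mathcal F$ is a contraction and $\Omega\ne\emptyset$. The next result concerns inconsistent problems and needs no redundancy.

**Corollary 4.2.** *Suppose that (GSFP) has more than $q$ constraints, that all of them are reported correctly, and that some point satisfies all but at most $q$ of them. Let $\mathcal F$ be a contraction. Then $\{y^t\}$ is bounded, the $(q+1)$st largest residual at $y^t$ obeys the bound in Theorem 3.6(ii), and every weak cluster point satisfies all but at most $q$ constraints.*

*Proof.* Let $S$ be the set of constraints satisfied by the given point. All reports are correct, so $d_p(y^t)\le\xi^t$ for every $p\notin E_t$. Apply Theorem 3.6, and then Lemma 2.2 with $J=I$. □

An error bound gives linear convergence after restarting.

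**Corollary 4.3.** *Assume (A1), (A2) and (A4). Suppose that there are $x^*\in\Omega(S)$ and $\mu>0$ such that*

$$\mu\|y-x^*\|\le\sup_{p\in S\setminus E}d_p(y)\qquad\text{for all }y\in\mathcal H\text{ and }|E|\le q.\tag{4.1}$$

*Fix $t\ge1$ with $2^t\mu\ge8(13\beta+1)$. Given $w^j$, let $w^{j+1}$ be the output of stage $t$ with $x^0=w^j$ and $\mathcal F\equiv w^j$. Then $\|w^j-x^*\|\le2^{-j}\|w^0-x^*\|$.*

*Proof.* By (4.1), $\Omega(S)=\{x^*\}$. In the stage started at $w^j$ we have $\tau=0$ and $R=\|w^j-x^*\|$. Theorem 3.6(i) and (4.1) give $\|w^{j+1}-x^*\|\le R/2$. □

**Remark 4.4.** Consider $m$ linear equations in $\mathbb R^d$, at most $q$ of them corrupted and the rest consistent. If every $m-2q$ rows have rank $d$, then (4.1) holds for some $\mu>0$. Corollary 4.3 thus requires no inequality between $q$ and the singular values. Its choice of $t$ does require bounds for $\mu$ and $\beta$.

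## 5. Sharpness

We first show that a method which succeeds under (R) cannot tolerate $q$ faults on any further family of sound constraints.

**Proposition 5.1.** *Let a family of constraints indexed by $S$ and a mapping $\mathcal F$ satisfy (A2)–(A4) but not (R). One can add $q$ faulty processors with the following effect. Any method that converges to the correct solution on all instances satisfying Assumption 3.1 and (R) converges on this instance to a point other than $x^*$.*

*Proof.* Choose $E\subset S$ with $|E|\le q$ such that the solution $x'$ of (VIP) over $\Omega(S\setminus E)$ differs from $x^*$. The closed convex set

$$\mathcal C'=\{y\mid\langle x'-\mathcal Fx',y-x'\rangle\ge0\}$$

contains $\Omega(S\setminus E)$. Let each of the $q$ new processors report the exact data of the constraint $y\in\mathcal C'$.

The same reports arise from a second instance, whose sound set is $S'=I\setminus E$. Since $\Omega(S')=\Omega(S\setminus E)$, its solution is $x'$. We check (R) for it. Delete at most $q$ indices. If a new index remains, the resulting feasible set contains $x'$ and lies in $\mathcal C'$, so $x'$ solves (VIP) over it. Otherwise exactly the new indices were deleted, and the feasible set is $\Omega(S\setminus E)$. Hence (R) holds for the second instance, and the method converges to $x'$. □

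The exponent $1/(q+2)$ is optimal even if the output may violate any fixed number $\nu$ of constraints.

**Theorem 5.2.** *Let $q\ge0$, $\nu\ge1$ and $T\ge1$ be integers. For every deterministic method using at most $T$ rounds, there is an instance of (GSFP) in $\mathcal H=\ell^2$, with a number of constraints depending on $q,\nu,T$, such that:*

(i) *Assumption 3.1 and (R) hold with $\mathcal F=0$, $\beta\le2$ and $\|x^*\|^2\le q+4$. Every processor, faulty or not, reports the exact data of a fixed constraint.*

(ii) *The output $y$ of the method satisfies*

$$d_p(y)>\frac{T^{-1/(q+2)}}{2(\nu+1)(2\nu)^q}$$

*for more than $\nu$ indices $p$.*

*Proof.* Put

$$k=\max\{\nu+1,\lceil T^{1/(q+2)}\rceil\},\qquad\varepsilon=\frac1{2k(2\nu)^q},\qquad\eta=T^{-1/2}.$$

Since $k\le(\nu+1)T^{1/(q+2)}$, for (ii) it suffices to obtain more than $\nu$ residuals exceeding $\varepsilon$.

*The constraints.* Consider the words $w$ of length $|w|\le q$ over $\{1,\dots,k\}$. Call the $k^q$ words of length $q$ *leaves*. Choose orthonormal vectors $e_w$ indexed by the nonempty words. Define affine functions by $h_\emptyset=1$ and

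$$h_{wa}(x)=\Big\langle e_{wa}-\frac1k\sum_{b=1}^ke_{wb},\,x\Big\rangle+\frac1k\,h_w(x),\qquad|w|<q,\ 1\le a\le k.$$

Then

$$\sum_{a=1}^kh_{wa}=h_w.\tag{5.1}$$

Moreover $\|\nabla h_{wa}\|^2=1-1/k+\|\nabla h_w\|^2/k^2$, so all these gradients have norm at most $1$. We use four groups of constraints:

1. $h_w(x)\le0$, for each nonempty word $w$;
2. $h_w(x)/k-\langle f_{w,j},x\rangle\le0$, for each leaf $w$ and $1\le j\le4k^2$;
3. $\eta-\langle b_j,x\rangle\le0$, for $1\le j\le T+q+1$;
4. $q+1$ copies of a constraint $x\in\mathcal C$.

In groups 1–3, $\mathcal B_p$ is the linear part of the left-hand side and $\mathcal K_p$ is a half-line. Thus $d_p$ is the positive part of the left-hand side. The vectors $f_{w,j}$ and $b_j$ will have norm at most $1$, so $\beta\le2$.

*The answers.* Initially all $f_{w,j}$ and $b_j$ are unassigned. A *fresh* vector is a unit vector orthogonal to every $e_w$, to every point queried so far, and to every earlier fresh vector. At a query $x$, we compute residuals as if each unassigned vector were orthogonal to $x$. Group 4 reports zero residuals and zero vectors.

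When the method requests $\tilde g_p$ for a constraint whose vector is unassigned, we assign it a fresh vector. Once $2k^2$ vectors of a leaf have been assigned in this way, we *close* the leaf. This means that we take one fresh $f$, assign $f$ to $k^2$ of the remaining constraints of that leaf, and assign $-f$ to the other $k^2$.

Since $T<2k^2\cdot k^q$, some leaf $w^\circ$ is still open when the method outputs $y$. Count $y$ as a queried point. For each open leaf, assign one common fresh vector to all its remaining constraints. Finally, take a fresh $f_0$ and set every unassigned $b_j$ equal to $\eta f_0$. There are at least $q+1$ such indices $j$.

Let $U$ be the set of distinct vectors assigned to the leaf $w^\circ$, so that $|U|\le2k^2$. Let $V$ be the set of vectors $b_j$ assigned on request, so that $|V|\le T$. Define

$$z=\sum_{\substack{w\ne\emptyset\\ w\text{ a prefix of }w^\circ}}e_w+\frac1k\sum_{f\in U}f+\eta\sum_{b\in V}b+f_0.$$

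By orthogonality, $\|z\|^2\le q+4$. With $\Pi$ the orthogonal projection onto $f_0^\perp$, put

$$\mathcal C=\{x\mid\|\Pi(x-z)\|\le\Gamma(1-\langle f_0,x\rangle)\}.$$

All queried points lie in $f_0^\perp$. We can therefore choose $\Gamma>0$ so large that they all belong to this closed convex set. Every answer given is then the exact answer for the instance just defined.

*Proof of (i).* By induction on $|w|$, we have $h_w(z)=1$ if $w$ is a prefix of $w^\circ$, and $h_w(z)=0$ otherwise. Declare faulty the $q$ constraints of group 1 that correspond to the nonempty prefixes of $w^\circ$. Then $z$ satisfies every other constraint of groups 1–3 with equality, and $z\in\mathcal C$.

After any $q$ deletions, one copy of $x\in\mathcal C$ remains, and so does one constraint equivalent to $\langle f_0,x\rangle\ge1$. Together these force $x=z$. Thus $\Omega(S\setminus E)=\{z\}$ whenever $|E|\le q$. Hence $x^*=z$ and (R) holds.

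*Proof of (ii).* Suppose that at most $\nu$ residuals at $y$ exceed $\varepsilon$. Let $|w|=l<q$ and $h_w(y)\ge(2\nu)^{-l}$. In (5.1), the terms not exceeding $\varepsilon$ sum to at most $k\varepsilon\le\frac12(2\nu)^{-l}$. There are at most $\nu$ other terms, so $h_{wa}(y)\ge(2\nu)^{-l-1}$ for some $a$. Starting from $h_\emptyset=1$, we reach a leaf $w$ with

$$h_w(y)/k\ge2\varepsilon.$$

Whether this leaf is open or closed, at least $k^2$ of its vectors satisfy $\langle f_{w,j},y\rangle\le0$. The corresponding residuals are at least $2\varepsilon$. Since $k^2>\nu$, this is a contradiction. □

## 6. An application to optimal control problems

Let $A$ and $B$ be real matrices of sizes $d\times d$ and $d\times l$. For $u\in\mathcal H=L^2([0,1];\mathbb R^l)$, let $x_u$ solve $\dot x=Ax+Bu$, $x(0)=0$. Given closed convex sets $\mathcal C\subset\mathcal H$ and $\mathcal Q\subset\mathbb R^d$ and a continuous reference path $\gamma$, consider

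$$\min\|u\|^2\quad\text{subject to}\quad u\in\mathcal C,\qquad x_u(p)\in\gamma(p)+\mathcal Q\quad\text{for all }p\in[0,1].\tag{6.1}$$

Assume that (6.1) is feasible. Take

$$I=[0,1],\qquad\mathcal F=0,\qquad\mathcal B_pu=(u,x_u(p)),\qquad\mathcal K_p=\mathcal C\times(\gamma(p)+\mathcal Q).$$

Then $\beta^2\le1+e^{2\|A\|}\|B\|^2$. For each $u$, the function $p\mapsto d_p(u)$ is continuous. Deleting finitely many indices therefore does not change the feasible set, and (R) holds for every $q$. By Theorem 3.6, the outputs converge in $L^2$ to the optimal control of (6.1), even when the residuals and adjoint data at $q$ unknown instants are arbitrary.

## 7. Conclusion

Strong convergence for variational inequalities over generalized multiple-set split feasibility problems can be retained with $q$ arbitrarily faulty constraints, provided that the sound constraints are consistent and satisfy (R). This condition cannot be weakened. For deterministic methods that apply one adjoint per round, the best residual bound independent of the number of constraints has order $T^{-1/(q+2)}$. The lower bound does not cover randomized methods or methods that apply all adjoints in each round, and we have not optimized the dependence of the constants on $q$.

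## References

[1] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[2] A. Cegielski, A. Gibali, S. Reich and R. Zalas, *Outer approximation methods for solving variational inequalities defined over the solution set of a split convex feasibility problem*, arXiv:1908.07398.

[3] Y. Censor and T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms **8** (1994), 221–239.

[4] Y. Censor, T. Elfving, N. Kopf and T. Bortfeld, *The multiple-sets split feasibility problem and its applications for inverse problems*, Inverse Problems **21** (2005), 2071–2084.

[5] Y. Censor and M. Zaknoon, *Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review*, arXiv:1802.07529.

[6] N. Gupta and N. H. Vaidya, *Fault-tolerance in distributed optimization: the case of redundancy*, Proc. ACM Symposium on Principles of Distributed Computing, 2020, 365–374.

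[7] J. Haddock, D. Needell, E. Rebrova and W. Swartworth, *Quantile-based iterative methods for corrupted systems of linear equations*, SIAM J. Matrix Anal. Appl. **43** (2022), 605–637.

[8] R. Khardon and G. Wachman, *Noise tolerant variants of the perceptron algorithm*, J. Mach. Learn. Res. **8** (2007), 227–248.

[9] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, New York, 1980.

[10] G. López, V. Martín-Márquez, F. Wang and H.-K. Xu, *Solving the split feasibility problem without prior knowledge of matrix norms*, Inverse Problems **28** (2012), 085004.

[11] J. Matoušek, *On geometric optimization with few violated constraints*, Discrete Comput. Geom. **14** (1995), 365–384.

[12] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. **241** (2000), 46–55.

[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

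[14] S. Reich, T. M. Tuyen and M. T. N. Ha, *The split feasibility problem with multiple output sets in Hilbert spaces*, Optim. Lett. **14** (2020), 2335–2353.

[15] S. Steinerberger, *Quantile-based random Kaczmarz for corrupted linear systems of equations*, Inf. Inference **12** (2023), 448–465.

[16] N. T. T. Thuy and N. T. Nghia, *A parallel algorithm for generalized multiple-set split feasibility with application to optimal control problems*, Taiwanese J. Math. **26** (2022), no. 5, 1069–1092.

[17] J. Zhu, Y. Lin, A. Velasquez and J. Liu, *Resilient constrained consensus over complete graphs via feasibility redundancy*, Proc. American Control Conference, 2022.
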